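# Short Proofs of the Routing Bounds for Stream Learning Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a source that splits a stream of i.i.d. data points among computation nodes running local stochastic gradient descent (local SGD). The main theorem of Fu and Modiano bounds the optimization error of such a system in terms of the routing rates. Their second theorem says that a queue-based policy, Priority-$K$, tracks the best rates up to an exponentially small error.**

**In this paper, we give short, self-contained proofs of both results. Neither is true exactly as printed, so we prove corrected statements and show that the corrections are necessary. In the main theorem, the busiest node must take part in every round, as the original analysis implicitly assumes, and the noise constant must be $\alpha\sigma^2$ instead of $\alpha\sigma^2/2$. The other constant can be lowered. The second theorem holds except at critical loads, where the error is of order $1/K$.**

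## I. Introduction

In a stream learning system, each training point is sent to one node and used once. Concentrating the stream on a few nodes produces many noisy updates, while spreading it produces fewer and more accurate ones. Fu and Modiano [1] quantified this trade-off. For routing rates $a_1\ge\dots\ge a_M$ and $a_{M+1}=0$, they defined the multiplicity $\gamma=\sum_{m=1}^M\frac{a_m-a_{m+1}}{a_1m}$. In the notation of Section II, their main theorem [1, Theorem 1] reads

$$\mathbb E[F(\bar w_T)-F(w^*)]\le\frac{C_1+C_2\gamma}{\sqrt{a_1T}}+O\Big(\frac1T\Big),\tag{1}$$

where $C_1=2\alpha CG_0G_1+2D^2/\alpha+\alpha G_0^2/2$ and $C_2=\alpha\sigma^2/2$.

The proofs are omitted in [1], and we know of no published ones. The authors indicate that (1) comes from following the average of the local iterates. This device is used by Stich [2], whose proof for smooth, strongly convex losses passes through separate lemmas on progress, variance, drift and the resulting recursion. The closest non-smooth analysis we know is that of Rahimi and Kalogerias [3], [4]. In [3] it combines four preliminary estimates, on one-step progress, parameter divergence, value divergence and aggregation. It uses a constant step size and projects after every local step. Its noise term does not decrease with the number of participants, so it does not yield $\gamma$.

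Our proof keeps the averaged iterate and the classical telescoping argument of Zinkevich [5]. Two observations make the rest short. First, a single Pythagorean identity controls both the disagreement among the nodes and their excursions from the feasible set. Second, a linear upper bound on the inverse number of participants removes any need to know which nodes participate together. Our results are the following:

- We prove (1) with a smaller $C_1$ and with $C_2=\alpha\sigma^2$, and give conditions under which it holds as printed.
- We show that no smaller multiple of $\alpha\sigma^2$ is valid in general.
- We prove the Priority-$K$ theorem [1, Theorem 2] without its two supporting lemmas or any concentration theorem, and determine exactly when it fails.

Several ingredients are borrowed. The Pythagorean identity underlies the drift lemma of [2], where one of its two terms is discarded; we use both. The linear bound is an instance of Edmonds' greedy inequality for submodular functions [6]. Our counterexample is suggested by Kingman's heavy-traffic formula [7]. Section V uses exponential and quadratic test functions in steady state, following [8], [9], [10]. No result of these papers is assumed.

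Section II fixes the model, and Section III contains the entire proof of the main theorem. Section IV shows that the corrections are necessary, Section V treats Priority-$K$, and Section VI concludes.

## II. Model and Problem Formulation

### A. Machine Learning Task

Let $w^*$ minimize $F(w)=\mathbb E_{x\sim\mathcal D}[f(w,x)]$ over a closed convex set $\mathcal W$ of diameter at most $D$. We write $\Pi$ for the Euclidean projection onto $\mathcal W$.

**Assumption 1** (Convexity)**.** *Each $f(\cdot,x)$ is convex, with subgradient $\nabla f(\cdot,x)$. Thus $\nabla F(w):=\mathbb E_x[\nabla f(w,x)]$ is a subgradient of $F$.*

**Assumption 2.** *$\|\nabla F\|\le G_0$, $\|\nabla f\|\le G_1$, and $\mathbb E_x\|\nabla f(w,x)-\nabla F(w)\|^2\le\sigma^2$.*

These bounds are written in [1] for $w\in\mathcal W$. Local steps are not projected, so the bounds must be understood to hold wherever those steps can reach. We use them only within distance $\alpha(C-1)G_1$ of $\mathcal W$.

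### B. Stream Learning System

*1) Network Component:* The rates satisfy $\mu\ge a_1\ge\dots\ge a_M\ge0$ and sum to $\lambda>0$. By integer time $t$, node $m$ has received $\lfloor a_mt\rfloor$ independent samples from $\mathcal D$. A node processes $\mu$ samples per unit time, and averaging takes no time.

*2) Underlying Algorithm:* The iterations $i=1,2,\dots$ are grouped into rounds of length $C$. The participants of a round are the nodes holding at least $C$ samples when it opens, and $\mathcal M_i$ denotes the participants at iteration $i$. They start the round from a common point of $\mathcal W$ and use fresh samples to update

$$w^{(m)}_{i+1}=w^{(m)}_i-\eta_i\nabla f(w_i^{(m)},x_i^{(m)}),\qquad\eta_i=\alpha/\sqrt i.$$

The next round starts from the projection of their final average.

**Assumption 3** (Pacing)**.** *A round opens as soon as the previous one is over and node 1 holds $C$ samples.*

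In other words, node 1 takes part in every round. This is implicit in [1, Fig. 2], which obtains $\gamma$ by measuring all participation against the $a_1$ iterations per slot of node 1. The prose of [1] would also let a slower node open a round alone. Section IV shows that (1) is then false, even with $C_2$ doubled.

### C. Performance Metric

Write $\operatorname{avg}$ for the average over $m\in\mathcal M_i$, and put $\hat w_i=\operatorname{avg}w_i^{(m)}$. If $n=I_T$ iterations are complete at time $T$, the output is $\bar w_T=\Pi\big[\frac1n\sum_{i\le n}\hat w_i\big]$. Its optimization error is $\mathbb E[F(\bar w_T)-F(w^*)]$. Constants in $O(\cdot)$ depend only on the numerical parameters above.

## III. Influence of Routing Policies

### A. Counting the Participants

The routing policy enters the proof only through the following count.

**Lemma 1.** *$I_T=a_1T+O(1)$, and $\sum_{i\le k}1/|\mathcal M_i|\le\gamma k+2C$ for every $k$.*

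*Proof.* Node 1 receives its $rC$-th sample at time $\lceil rC/a_1\rceil$, and a round lasts $C/\mu\le C/a_1$. By induction, round $r$ opens between times $\lceil rC/a_1\rceil$ and $rC/a_1+1$. This gives the first claim.

When round $r$ opens, node $m$ has received at least $C\lfloor ra_m/a_1\rfloor$ samples. The floor grows by at most one per round, so by induction node $m$ joins at least $\lfloor ra_m/a_1\rfloor$ of the first $r$ rounds. It therefore joins at least $ka_m/a_1-2C$ of the first $k$ iterations.

Since $1\in\mathcal M_i$ and the $j$-th smallest element of $\mathcal M_i$ is at least $j$,

$$\frac1{|\mathcal M_i|}=1-\sum_{j=2}^{|\mathcal M_i|}\frac1{j(j-1)}\le1-\sum_{m=2}^M\frac{\mathbf 1\{m\in\mathcal M_i\}}{m(m-1)}.$$

Sum over $i\le k$, and note that the definition of $\gamma$ rearranges to $\gamma=1-\sum_{m=2}^M\frac{a_m/a_1}{m(m-1)}$. ∎

### B. Upper Bound on Optimization Error

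**Theorem 1.** *Under Assumptions 1–3,*

$$\mathbb E[F(\bar w_T)-F(w^*)]\le\frac{C_1'+\alpha\sigma^2\gamma}{\sqrt{a_1T}}+O\Big(\frac1T\Big),$$

*where $C_1'=\sqrt2\,\alpha CG_0G_1+D^2/\alpha\le C_1$.*

*Proof.* Since $\|\nabla F\|\le G_1$, we may assume $G_0\le G_1$. Let $u_i\in\mathcal W$ be the starting point of the round containing iteration $i$, and let $j_i=(i-1)\bmod C$ be the number of steps already taken in that round. Each participant is within distance

$$\rho_i:=G_1\sum_{k=i-j_i}^{i-1}\eta_k=G_1j_i\eta_i+O(i^{-3/2})$$

of $u_i$. Hence

$$\|\hat w_i-u_i\|^2+\operatorname{avg}\|w_i^{(m)}-\hat w_i\|^2=\operatorname{avg}\|w_i^{(m)}-u_i\|^2\le\rho_i^2.\tag{2}$$

Put $n=I_T$ and $h_i=\operatorname{avg}\nabla F(w_i^{(m)})$. The mean of $u_1,\dots,u_n$ lies in $\mathcal W$, so the projection defining $\bar w_T$ moves its argument by at most $\frac1n\sum_i\|\hat w_i-u_i\|$. Jensen's inequality, the subgradient inequality and (2) now give, in turn,

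$$\begin{aligned}
n[F(\bar w_T)-F(w^*)]&\le\sum_{i\le n}\Big[\operatorname{avg}F(w_i^{(m)})-F(w^*)+G_0\|\hat w_i-u_i\|\Big]\\
&\le\sum_{i\le n}\Big[\langle h_i,\hat w_i-w^*\rangle+G_0\operatorname{avg}\|w_i^{(m)}-\hat w_i\|+G_0\|\hat w_i-u_i\|\Big]\\
&\le\sum_{i\le n}\Big[\langle h_i,\hat w_i-w^*\rangle+\sqrt2\,G_0\rho_i\Big].
\end{aligned}\tag{3}$$

Let $g_i=\operatorname{avg}\nabla f(w_i^{(m)},x_i^{(m)})$. The samples are fresh and independent, so given the past, $g_i$ has mean $h_i$ and second moment at most $G_0^2+\sigma^2/|\mathcal M_i|$. The point $\hat w_{i+1}$ is either $\hat w_i-\eta_ig_i$ or its projection, which is no farther from $w^*$. Expanding the square, with $d_i=\mathbb E\|\hat w_i-w^*\|^2$, yields

$$\mathbb E\langle h_i,\hat w_i-w^*\rangle\le\frac{d_i-d_{i+1}}{2\eta_i}+\frac{\eta_i}2\Big(G_0^2+\frac{\sigma^2}{|\mathcal M_i|}\Big).$$

Substituting into (3),

$$n\,\mathbb E[F(\bar w_T)-F(w^*)]\le\sum_{i\le n}\frac{d_i-d_{i+1}}{2\eta_i}+\sum_{i\le n}\eta_ib_i+O(1),\tag{4}$$

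where $b_i=\sqrt2\,G_0G_1j_i+G_0^2/2+\sigma^2/(2|\mathcal M_i|)$.

We sum both terms by parts. Since $d_i\le(D+\rho_i)^2\le2D^2+O(1/i)$, the first is at most

$$\frac1{2\alpha}\sum_{i\le n}d_i\big(\sqrt i-\sqrt{i-1}\big)\le\frac{D^2}\alpha\sqrt n+O(1).$$

For the second, Lemma 1 and $\sum_{i\le k}j_i\le k(C-1)/2$ give $\sum_{i\le k}b_i\le\beta k+C\sigma^2$ for every $k$, where $2\beta=\sqrt2\,CG_0G_1+\sigma^2\gamma$. As $\eta_i$ decreases,

$$\sum_{i\le n}\eta_ib_i\le\beta\sum_{i\le n}\eta_i+\eta_1C\sigma^2\le2\alpha\beta\sqrt n+O(1).$$

Divide (4) by $n=a_1T+O(1)$. ∎

**Remark:** (i). Comparing constants shows that (1) holds as printed whenever $\sigma^2\gamma\le CG_0G_1+2D^2/\alpha^2$. In particular, it holds when $G_0=G_1$, since $\sigma$ can always be replaced by $\min\{\sigma,G_1\}$. (ii). It also holds as printed for the constant step size $\eta_i=\alpha/\sqrt{I_T}$. The two sums in (4) are then at most $D^2\sqrt n/(2\alpha)$ and $\alpha\beta\sqrt n+O(1)$. (iii). Doubling $C_2$ preserves the form of the optimal static policy of [1]. It only halves the parameter $C_3=C_1/C_2$.

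## IV. Tightness in Deterministic Systems

This section is not needed for Theorem 1. It shows why (1) cannot be proved as printed.

Take $\mathcal W=[0,1]$ and $f(w,x)=(\epsilon+x)w$, where $x=\pm1$ is a fair sign and $0<\epsilon\le1$. Then $F(w)=\epsilon w$, $D=\sigma=1$, $G_0=\epsilon$ and $G_1=2$. For one node, the iterate is a reflected random walk. Its heavy-traffic mean is $\eta_i/(2\epsilon)$, which suggests an error of $\alpha/\sqrt n$. The next result confirms this.

**Proposition 1.** *Fix any deterministic schedule of rounds with $\frac1n\sum_{i\le n}1/|\mathcal M_i|\to\kappa$. The error $e_n$ after $n$ iterations satisfies $\limsup\sqrt n\,e_n\ge\alpha(\kappa-6C\epsilon)$.*

*Proof.* Let round $r$ have starting point $y_r$, total step size $\ell_r$ and $k_r$ participants. Then $y_{r+1}=\Pi[y_r-\Delta_r]$, where $\Delta_r$ is independent of $y_r$ and

$$|\Delta_r|\le2\ell_r,\qquad\mathbb E\Delta_r=\epsilon\ell_r,\qquad\mathbb E\Delta_r^2\ge\frac{\ell_r^2}{Ck_r}.$$

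The cubic $\Phi_r(y)=\int_0^y(2+z/\ell_r)(1-z)\,dz$ increases on $[-2\ell_r,1]$ and decreases on $[1,\infty)$, so the projection cannot lower it. Also, $\Phi_{r+1}\ge\Phi_r\ge0$ on $[0,1]$. On that interval $\Phi_r'\le2+y/\ell_r$, while $\Phi_r''=(1-2y)/\ell_r-2$ and $\Phi_r'''=-2/\ell_r$ everywhere. Taylor's formula gives

$$\mathbb E\Phi_{r+1}(y_{r+1})-\mathbb E\Phi_r(y_r)\ge\frac{\ell_r}{2Ck_r}-2\epsilon\ell_r-(\epsilon+4\ell_r)\mathbb Ey_r-7\ell_r^2.$$

Sum over $r\le R$ and put $n=CR$. We have $\sum\ell_r\sim2\alpha\sqrt n$, $\sum\ell_r/k_r\sim2\alpha\kappa\sqrt n$ and $\sum\ell_r^2=O(\log n)$. Therefore

$$\sum_{r\le R}(\epsilon+4\ell_r)\mathbb Ey_r\ge\alpha\sqrt n\Big(\frac\kappa C-4\epsilon-o(1)\Big)-O(\sqrt n)\,\mathbb Ey_{R+1}.\tag{5}$$

By (2), the output is within $\frac1n\sum_{i\le n}\rho_i$ of $\frac1R\sum_{r\le R}y_r$, so

$$\sqrt n\,e_n\ge\frac{C\epsilon}{\sqrt n}\sum_{r\le R}\mathbb Ey_r-2\alpha C\epsilon-o(1).\tag{6}$$

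We may assume that $\sqrt n\,e_n$ is bounded. Then (6) gives $\sum_{r\le R}\mathbb Ey_r=O(\sqrt R)$. Consequently $\sum_{r\le R}\ell_r\mathbb Ey_r=o(\sqrt R)$, and $\mathbb Ey_{R+1}\to0$ along a subsequence. Combine (5) and (6) along that subsequence. ∎

Changing $n$ by $O(1)$ changes $e_n$ by $O(1/n)$, so the proposition also holds along $n=I_T$. It has two consequences.

*1) The noise constant is optimal:* Take $M=C=\lambda=\mu=1$, $\alpha=4$ and $\epsilon=0.01$. The upper limit of $\sqrt T$ times the error is at least $3.76$, whereas $C_1+C_2\gamma<2.67$. Thus (1) is false as printed. More generally, equal rates give $\kappa=\gamma=1/M$ for any $M$ and $C$. Letting $\epsilon\to0$ and $\alpha\to\infty$ makes $C_1/\alpha\to0$, which rules out $C_2=c\,\alpha\sigma^2$ for every $c<1$.

*2) Pacing cannot be dropped:* Let $(a_1,a_2)=(3,2)$ and $C=\mu=6$, and allow either node to open a round. Node 1 participates at even times and node 2 at multiples of three. Hence $I_T\sim4T$ and $\kappa=7/8$, while $\gamma=2/3$. Since $\kappa/\sqrt4>\gamma/\sqrt3$, taking $\epsilon$ small and $\alpha$ large violates (1) even with $C_2=\alpha\sigma^2$.

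## V. Extension to Stochastic Systems

### A. Stochastic System Model

Now the source produces $a(t)$ samples in slot $t$, where the $a(t)$ are i.i.d. with mean $\lambda>0$. Fix $C_3>0$, and assume $\mu\le B$ and $\max\{C_3,1\}a(t)\le B$. Put $a^*=\min\{\mu,C_3\lambda\}$. Priority-$K$ is designed for the case $\lambda\le Ma^*$, where the target rates are determined by

$$a_1^*+\dots+a_n^*=\min\{\lambda,na^*\},\qquad n=1,\dots,M.$$

The policy keeps two virtual queues per node:

$$Y_m(t+1)=[Y_m(t)-\mu]^++a_m(t),\qquad\tilde Y_m(t+1)=[\tilde Y_m(t)-C_3a(t)]^++a_m(t).$$

It sets $a_m(t)=a(t)$ for the first node whose two queues are both at most $K$, and $a_m(t)=0$ for the others. If no node qualifies, the samples are dropped. All queues stay in $[0,K+B]$, and expectations below refer to any stationary distribution of this chain.

### B. Accuracy of the Routing Policy

Call the load *critical* if $\mu<C_3\lambda$, the ratio $\lambda/\mu$ is an integer, and $\operatorname{Var}a(t)>0$.

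**Theorem 2.** *Let $\mu\ne C_3\lambda$. If the load is not critical, there are $M_0,\theta>0$, depending only on $\lambda,B,\mu,C_3$, such that for all $K>0$,*

$$\max_m|a_m^*-\mathbb Ea_m(t)|\le M_0e^{-\theta K/2}.$$

*If the load is critical, the left side is $\Theta(1/K)$ as $K\to\infty$.*

The form $M_0(B/(B+\epsilon_0))^{K/N_0}$ used in [1] corresponds to $\epsilon_0=(e-1)B$ and $N_0=2/\theta$. The statement there requires $K\ge2MB$ and does not exclude critical loads.

*Proof.* Let $Z_m$ be the queue of node $m$ whose service $s$ has mean $a^*$. Let $Z_m'$ be the other queue, with service $s'$, so that $\mathbb Es'>\mathbb Es$. Put

$$\delta_n=\sum_{m\le n}\big(a_m^*-\mathbb Ea_m(t)\big),\qquad N=\lfloor\lambda/a^*\rfloor+1.$$

It suffices to bound every $|\delta_n|$. For $n\ge N$ we have $0\le\delta_n\le\delta_N$, so fix $n\le\min\{N,M\}$.

We pool the first $n$ queues into $S(t)=\sum_{m\le n}Z_m(t)-(n-1)K-nB$. Then

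$$H:=S(t+1)=S(t)+X+U-L.$$

Here $X=a(t)-ns$ is independent of $S(t)$, $U=\sum_{m\le n}[s-Z_m(t)]^+$ is the unused service, and $L=a(t)-\sum_{m\le n}a_m(t)$ is the overflow. By stationarity, $\sum_{m\le n}\mathbb Ea_m(t)=\lambda-\mathbb EL=na^*-\mathbb EU$. Hence

$$\delta_n=\min\{\mathbb EL,\mathbb EU\}.$$

Let $V(t)=\max_m[Z'_m(t)-Z_m(t)]^+$. If $U>0$, then one pooled queue ends the slot at or below $B$. If $L>0$, then all pooled queues start it above $K-V(t)$. Thus

$$U>0\Rightarrow H\le0,\qquad L>0\Rightarrow H\ge K-2NB-NV(t).\tag{7}$$

At a non-critical load, either $\mathbb EX\ne0$ or $X=0$ almost surely. We can therefore choose $\theta,A>0$ such that

$$\mathbb Ee^{\theta N(s-s')}\le1-1/A,\qquad\mathbb Ee^{\pm\theta X}\le1\ \text{ for at least one sign}.$$

By the inequality $e^z\le1+z+z^2$ for $|z|\le1$, the choice depends only on means and bounds. One choice, depending only on $\lambda,B,\mu,C_3$, thus serves all $n\le N$.

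The two queues of a node have the same arrivals, so $V(t+1)\le[V(t)+s-s']^+$. Stationarity gives $\mathbb Ee^{\theta NV}\le1+(1-1/A)\mathbb Ee^{\theta NV}$, that is, $\mathbb Ee^{\theta NV}\le A$. By (7),

$$\mathbb E[Le^{-\theta H}]\le p:=ABe^{-\theta(K-2NB)}.$$

Let $\varphi(z)=e^{\pm\theta z}$ with the sign chosen above. Stationarity and convexity give

$$0\le\mathbb E[\varphi(H)-\varphi(S(t)+X)]\le\mathbb E[\varphi'(H)(U-L)].$$

For the minus sign, this and (7) give $\mathbb EU\le\mathbb E[Ue^{-\theta H}]\le\mathbb E[Le^{-\theta H}]\le p$. For the plus sign, they give $\mathbb E[Le^{\theta H}]\le\mathbb E[Ue^{\theta H}]\le NB$, so $(\mathbb EL)^2\le NBp$ by Cauchy–Schwarz. In both cases $0\le\delta_n\le\max\{p,\sqrt{NBp}\}$, which proves the first claim.

At a critical load, this argument covers every $n$ except $n=\lambda/\mu$. For that $n$, we have $\mathbb EX=0$ and $\mathbb EL=\mathbb EU=\delta_n$. Squaring $S(t)+X=H+L-U$ and taking expectations yields

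$$\operatorname{Var}a(t)=2\mathbb E[H(L-U)]+\mathbb E(L-U)^2.$$

The right side is at most $2n(2K+3B)\delta_n$, because $|H|\le n(K+B)$ and $|L-U|\le nB$. By (7), it is at least $2(K-2NB)\delta_n-2NB\,\mathbb EV$, where $\mathbb EV\le A/(\theta N)$. Hence $\delta_n=\Theta(1/K)$. ∎

## VI. Conclusion

We proved the routing bound of Fu and Modiano from one counting lemma, one Pythagorean identity and the classical telescoping argument. The bound holds with noise constant $\alpha\sigma^2$, and the printed constant $\alpha\sigma^2/2$ is not valid in general. We also obtained the accuracy of Priority-$K$ by comparing the overflow and the unused service of a pooled queue. Its error is exponentially small in $K$ except at critical loads, where it is of order $1/K$.

## References

[1] X. Fu and E. Modiano, "Optimal routing for stream learning systems," in *IEEE INFOCOM*, 2022.

[2] S. U. Stich, "Local SGD converges fast and communicates little," in *International Conference on Learning Representations*, 2019. arXiv:1805.09767.

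[3] H. Rahimi and D. Kalogerias, "Convergence of agnostic federated averaging," arXiv:2507.10325, 2025.

[4] H. Rahimi and D. Kalogerias, "FedeRage: Provably convergent agnostic federated learning under general client drift," arXiv:2609.21057, 2026.

[5] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *International Conference on Machine Learning*, 2003.

[6] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[7] J. F. C. Kingman, "On queues in heavy traffic," in *Journal of the Royal Statistical Society, Series B*, vol. 24, 1962.

[8] J. F. C. Kingman, "A martingale inequality in the theory of queues," in *Proceedings of the Cambridge Philosophical Society*, vol. 60, 1964.

[9] A. Eryilmaz and R. Srikant, "Asymptotically tight steady-state queue length bounds implied by drift conditions," in *Queueing Systems*, vol. 72, 2012.

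[10] D. Hurtado-Lange and S. T. Maguluri, "Transform methods for heavy-traffic analysis," in *Stochastic Systems*, vol. 10, 2020. arXiv:1811.05595.
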